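# When Can a Static Catalogue Replace Shot Noise Traffic in an LRU Cache?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shot Noise Model (SNM) was introduced because the Independent Reference Model (IRM), fitted in the usual way, mispredicts cache performance. We ask whether some other IRM, allowed to include one-time requests, gives the LRU hit probability of SNM traffic at all cache sizes at once. We call such a model a *static twin*. We construct a twin for every SNM with finite mean volume and completely monotone popularity profiles, a class containing the exponential and power-law profiles. The match is exact on average over a random catalogue, and holds within $6/\sqrt C$ at cache size $C$ for a fixed catalogue. Our main result is a converse. For a single square-integrable profile, with bounded or finite-variance Pareto volumes, twins exist for all fractions of the audience only if the profile is completely monotone, up to a delay. For general non-increasing profiles, a random-catalogue IRM still comes within a factor $e/(e-1)$ at every cache size. None of these results relies on Che's approximation.

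## I. Introduction

Operators of content delivery networks size their caches from hit probability curves, which are often computed from a traffic model. The classical choice is the IRM, in which requests are drawn independently from a fixed catalogue. Videos behave differently: they are published, attract requests for a while, and are forgotten. Traverso et al. [1] captured this with the SNM. They showed on YouTube traces that an IRM based on long-term request counts greatly overestimates the size that a Least Recently Used (LRU) cache needs.

That experiment rules out one particular IRM. As noted in [1, Sec. II-A], an IRM fitted to short-term popularity could do better. It is argued there, however, that the right time window depends on the cache size, among other parameters, so that every scenario needs its own fit. This raises a basic question: *for which popularity profiles does one static catalogue give the right LRU hit probability at every cache size?*

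### A. The need for an exact comparison

The direct problem is well understood. LRU under the SNM was analyzed in [1] through Che's approximation [2]. Leonardi and Torrisi [3] proved limit theorems supporting that analysis, and Olmos, Graham and Simonian [4] obtained an exact formula, from which we start.

Several works replace dynamic traffic by a fixed catalogue. Baskett and Rafii [5] fitted an IRM to the optimal miss curve of a program trace, and Olmos and Kauffmann [6] treated popularity estimation as an inverse problem. Both evaluate their fits empirically. Jelenković and Radovanović [7] proved that certain dependent request streams over a fixed Zipf catalogue have the LRU miss probability of an IRM, asymptotically for large caches. The closest work is by Garetto, Leonardi and Traverso [8], who imitate the SNM with a fixed catalogue of ON-OFF sources. Their reduction is approximate, and its requests remain correlated.

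In the other direction, the LRU hit curve of an IRM is concave [9], so traces with performance cliffs have no twin [10]. This test does not settle our question, since the SNM curve is concave for every non-increasing profile. To our knowledge, neither an exact twin nor a criterion for its existence has been given.

### B. Paper contributions

We consider a single cache and contents of equal size.

**(C1)** We show that exact, approximate and asymptotic notions of a twin are equivalent (Sec. II-C).

**(C2)** We construct the twin for completely monotone profiles, in closed form for the exponential one (Sec. III-A).

**(C3)** We prove that a single square-integrable profile must be completely monotone if twins exist for all audience sizes, when volumes are bounded or Pareto with finite variance. If the profile is non-increasing, finite variance alone suffices (Sec. III-B).

**(C4)** We approximate every SNM with non-increasing profiles by a static model, within a factor $e/(e-1)$ (Sec. III-C).

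**(C5)** For completely monotone profiles, we show that the twin bounds the hit probability of every online policy that stores only previously requested contents (Sec. III-D).

## II. Dynamic and static traffic models

### A. The shot noise model

Contents are published at the points of a Poisson process of rate $\gamma$ on the real line. They carry i.i.d. marks $(V,\lambda)$. The volume $V\ge0$ satisfies $0<\mathbb E[V]<\infty$, and the profile $\lambda$ is a probability density on $(0,\infty)$. A content published at time $\tau$ is requested according to a Poisson process of intensity $V\lambda(t-\tau)$. The total request rate is $\Lambda=\gamma\mathbb E[V]$.

Let $F(t)=\int_0^t\lambda$. An initial delay can be absorbed into the publication time without changing the traffic, so we always assume $F(t)>0$ for $t>0$.

The model is *single-class* if $\lambda$ is deterministic, and its life-span is then $L=1/\int\lambda^2$. A cache serving a fraction $p$ of the audience sees the same model with volumes $pV$, as in [1, Sec. III-C].

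The rate of requests not followed within time $T$ by another request for the same content is
$$M(T)=\gamma\,\mathbb E\int_0^\infty V\lambda(t)\,e^{-V(F(t+T)-F(t))}\,dt. \tag{1}$$
This function decreases continuously from $\Lambda$ to $\gamma\mathbb E[1-e^{-V}]>0$.

### B. The static models

An *IRM* is given by probabilities $q_0,q_1,q_2,\dots$ summing to one. Each request is, independently, for content $i\ge1$ with probability $q_i$. With probability $q_0$ it is a *one-timer*, addressed to a content requested at no other time. One-timers are needed because the SNM produces misses even in an infinite cache. Letting requests arrive as a Poisson process of rate $\Lambda$, the counterpart of (1) is
$$M(T)=\Lambda\Big(q_0+\sum_{i\ge1}q_ie^{-\Lambda q_iT}\Big).$$

A *Poisson IRM* is given by a finite measure $w$ on $[0,\infty)$ with $w(\{0\})>0$. Its catalogue is drawn once and never changes. The request rates of its contents form a Poisson point process of intensity $w(dr)/r$ on $(0,\infty)$. Contents are requested by independent homogeneous Poisson processes, and one-timers arrive at rate $w(\{0\})$. Given the catalogue, this is an IRM. Its hit probability is the ratio of the mean hit rate to the mean request rate, both averaged over the catalogue. Here
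$$M(T)=\int_{[0,\infty)}e^{-rT}\,w(dr). \tag{2}$$

In each model with $M(\infty)>0$, put $\Lambda=M(0)$ and
$$W(T)=\int_0^TM(u)\,du,\qquad h(x)=1-\frac{M(W^{-1}(x))}{\Lambda}.$$
The value $h(C)$ is Che's approximation. The curve $h$ and the rate $\Lambda$ determine $M$, because
$$W^{-1}(x)=\int_0^x\frac{dy}{\Lambda(1-h(y))}. \tag{3}$$
Also $h'(W(T))=-(\log M)'(T)/\Lambda$, so $h$ is concave whenever $M$ is log-convex.

**Lemma 1.** *Under the SNM or a Poisson IRM, an LRU cache of size $C$ has*
$$p_{\rm hit}(C)=\mathbb E[h(\Gamma_C)],$$
*where $\Gamma_C$ is a sum of $C$ independent unit exponential variables.*

*Proof.* For the SNM this is [4, Theorem 3 and Eq. (10)]. In a Poisson IRM, call the time since a content's last request its *age*. The ages form a Poisson process with mean function $W$, so the $C$th smallest is distributed as $W^{-1}(\Gamma_C)$. By Mecke's formula, a content of rate $r$ is absent from the cache with probability $\mathbb E[e^{-rW^{-1}(\Gamma_C)}]$. Integrating against $w$ gives the mean miss rate. ∎

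### C. Definition of a twin

A function $f$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, the CM functions are the Laplace transforms of positive measures on $[0,\infty)$. They are analytic and log-convex, and the class is closed under products and finite pointwise limits [11].

**Proposition 1.** *For an SNM, the following are equivalent.*

1. *The function $M$ is CM.*
2. *Some Poisson IRM has the same LRU hit probability for every $C\ge1$.*
3. *For every value of $\gamma$, some IRM matches the LRU hit probability within $6/\sqrt C$ for every $C\ge1$.*
4. *There are rates $\gamma_n\to\infty$, and an IRM for each, whose error at $C=\lceil\gamma_nx\rceil$ tends to zero for every $x>0$.*

*The Poisson IRM in 2 is unique up to the unit of time.*

*Proof.* See Appendix A. ∎

When these conditions hold, we say that the SNM *has a twin*. The IRM in statement 3 is explicit. Write $M$ in the form (2), and let $\rho$ be the non-increasing function on $(0,\infty)$ defined by
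$$|\{x:\rho(x)>r\}|=\int_{(r,\infty)}\frac{w(du)}u,\qquad r>0.$$
Thus $\rho(x)$ is the request rate at rank $x$. Take
$$q_0=\frac{w(\{0\})}{\Lambda},\qquad q_i=\frac1\Lambda\int_{i-1}^i\rho(x)\,dx. \tag{4}$$

## III. Analysis of static twins

### A. Completely monotone profiles

A CM profile is a mixture $\lambda(t)=\int ae^{-at}\pi(da)$, where $\pi$ is a probability law on $(0,\infty)$. Two of the three profiles used in [1] have this form. The law $\pi$ is a point mass for the exponential profile and a Gamma law for the power-law profile.

The requests for such a content can be generated as follows. Draw $N\sim\text{Poisson}(V)$, then draw $N$ independent rates from $\pi$. Give each request an independent exponential delay with its own rate. List the requests in order of occurrence, and let $R_j$ be the sum of the rates of those that follow the $j$th. In particular, $R_N=0$.

**Theorem 1.** *Every SNM whose profiles are almost surely CM has a twin, given by*
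$$w(B)=\gamma\,\mathbb E\sum_{j=1}^N\mathbf 1\{R_j\in B\}. \tag{5}$$

*Proof.* Condition on $N$, on the rates, and on the times and identities of the first $j$ requests. By lack of memory, the time to the next request exceeds $T$ with probability $e^{-R_jT}$. Hence $M(T)=\gamma\mathbb E\sum_je^{-R_jT}$, and Proposition 1 applies. ∎

When all rates are equal, this is Rényi's representation of exponential order statistics [12]. For the rate $1/\delta$ we have $R_j=(N-j)/\delta$, which gives the following.

**Corollary 1.** *For $\lambda(t)=e^{-t/\delta}/\delta$, the twin has one-timers at rate $\gamma\Pr\{N>0\}$. For each $k\ge1$ it has on average*
$$\gamma\delta\,\frac{\Pr\{N>k\}}{k}$$
*contents of request rate $k/\delta$, and it has no other contents.*

**Remark.** Corollary 1 supplies the catalogue size and the popularity law whose estimation is described in [1] as difficult. Besides $\gamma$ and $\delta$, it needs only the distribution of lifetime request counts. No observation window has to be chosen.

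**Remark.** The twin does depend on the audience. Its share of one-timers is $\mathbb E[1-e^{-pV}]/(p\mathbb E[V])$, which is strictly decreasing in $p$. Randomly thinning an IRM, in contrast, leaves its probabilities unchanged. Thus *varying the cache size cannot reveal the temporal locality of this traffic, but subsampling the requests can.*

### B. Main result: the converse

The uniform profile never has a twin. Its function $M$ is eventually constant without being constant, so it is not analytic. The next theorem treats general profiles, including those that rise, oscillate or jump.

**Theorem 2.** *Consider a single-class SNM with $\int\lambda^2<\infty$ and $\mathbb E[V^2]<\infty$. Assume at least one of the following:*

- *(a) $V$ is bounded;*
- *(b) $V$ has a Pareto distribution;*
- *(c) $\lambda$ is non-increasing.*

*Then the model with volumes $pV$ has a twin for every $p\in(0,1]$ if and only if $\lambda$ equals a CM function almost everywhere.*

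*Proof.* Sufficiency is Theorem 1. Necessity is proved in Appendix B. ∎

**Remark.** Letting $p\to0$ shows that the autocorrelation of $\lambda$ must be CM, but this condition is too weak. The positive density
$$\lambda(t)=e^{-t}\Big(\tfrac54-\sin4t-\tfrac14\cos4t\Big)$$
has Laplace transform
$$\frac1{s+1}\cdot\frac{(s-1)^2+16}{(s+1)^2+16}.$$
The second factor has modulus one on the imaginary axis. This profile therefore has the same autocorrelation and life-span as $e^{-t}$. The proof excludes such profiles by using a whole interval of audience sizes to rule out non-real singularities of the transform.

### C. Extension to all non-increasing profiles

When a non-increasing profile has no twin, a static model still gives the hit probability up to a constant factor.

**Theorem 3.** *For every SNM with almost surely non-increasing profiles, there is a Poisson IRM whose LRU hit probability $\tilde p_{\rm hit}$ satisfies*
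$$(1-1/e)\,p_{\rm hit}(C)\le\tilde p_{\rm hit}(C)\le p_{\rm hit}(C)\qquad\text{for all }C\ge1.$$

*Proof.* Since $F$ is concave, the integrand in (1) is log-convex in $T$, and hence so is $M$. Thus $h$ is concave and bounded, with $h(0)=0$. We can therefore write $h(x)=\int\min(x,a)\,\mu(da)$ for a positive measure $\mu$. Define
$$\tilde h(x)=\int a\,(1-e^{-x/a})\,\mu(da).$$
Then $(1-1/e)h\le\tilde h\le h$. The function $g=1-\tilde h$ is CM and bounded below by $1-h(\infty)>0$.

Define $\tilde W$ from $\tilde h$ by (3), and let $\tilde M=\tilde W'=\Lambda\,g\circ\tilde W$. Then
$$(-1)^n\tilde M^{(n)}=\Lambda^{n+1}\Big[\Big(-g\frac{d}{dx}\Big)^ng\Big]\circ\tilde W\ge0,$$
because $-g\,d/dx$ preserves complete monotonicity. So $\tilde M$ defines a Poisson IRM with curve $\tilde h$, and Lemma 1 gives the result. ∎

We do not claim that the constant $1-1/e$ is optimal.

### D. Policies other than LRU

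The twin is built to match LRU. For other policies it gives an upper bound.

Call a policy *online* if it chooses the cached set from past requests and independent random choices, and stores only contents that have already been requested. It may also know every publication time, volume and profile.

**Theorem 4.** *Under an SNM with almost surely CM profiles, every online policy with cache size $C$ has hit probability at most $q_1+\dots+q_C$, with the $q_i$ given by (4) and (5).*

*Proof.* We apply the hazard-rate argument of [13] after giving the policy extra information. For each content, reveal $N$, the $N$ rates, and which requests have occurred so far. A published content $m$ then has conditional request intensity $R^{(m)}(t)$, the sum of its outstanding rates.

For any $\eta\ge0$, the intensity of hits is at most
$$C\eta+\sum_{m\text{ already requested}}\big(R^{(m)}(t)-\eta\big)^+.$$
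For $j<N$, a content keeps the intensity $R_j$ for a conditional mean time $1/R_j$. By Campbell's formula and (5), the sum has expectation
$$\gamma\,\mathbb E\sum_{j<N}\frac{(R_j-\eta)^+}{R_j}=\int_0^\infty(\rho(x)-\eta)^+dx.$$
With $\eta=\rho(C)$, the mean hit rate is at most $\int_0^C\rho=\Lambda(q_1+\dots+q_C)$. ∎

**Remark.** The bound is the hit probability of the best static placement under the twin. By the uniqueness in Proposition 1, *the LRU curve alone determines this bound on all online policies.* It need not be attainable, since a real policy does not know $N$.

## IV. Numerical evaluation

We evaluate a case in which everything has a closed form, so no simulation is involved. Let the profile be exponential, and let $V$ be exponentially distributed. Put $\alpha=\mathbb E[V]/(1+\mathbb E[V])$. Then $\Pr\{N>k\}=\alpha^{k+1}$, and Corollary 1 gives
$$M(T)=\frac{\gamma\alpha}{1-\alpha e^{-T/\delta}},\qquad h(x)=\alpha\big(1-e^{-x/(\gamma\delta\alpha)}\big).$$
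By Lemma 1,
$$p_{\rm hit}(C)=\alpha\Big[1-\Big(1+\frac1{\gamma\delta\alpha}\Big)^{-C}\Big].$$

For comparison, freeze every content at its instantaneous request rate. This is the short-term IRM with a perfect estimate of popularity. It has $w(dr)=\gamma\delta\Pr\{V>r\delta\}\,dr$ and no one-timers. The proof of Lemma 1 still applies, because $W$ is unbounded, and gives the hit probability $1-(1+1/(\gamma\delta))^{-C}$.

We take $\gamma=10{,}000$ contents per day, $L=2\delta=7$ days and $\mathbb E[V]=3$, values used in [1]. The twin has about $36{,}390$ contents, and one request in four is a one-timer.

| $C$ | LRU under the SNM and its twin | LRU under frozen rates | Bound of Theorem 4 |
|---:|:---:|:---:|:---:|
| 1,000 | 0.028 | 0.028 | 0.098 |
| 10,000 | 0.238 | 0.249 | 0.435 |
| 30,000 | 0.511 | 0.576 | 0.689 |
| 100,000 | 0.733 | 0.943 | 0.750 |

Frozen rates are accurate only for small caches, in line with the concern raised in [1]. The twin uses a different popularity law and is exact throughout.

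## V. Conclusions

For a single LRU cache, we have found that:

i) shot noise traffic with CM profiles has the hit curve of one explicit static model, so agreement with a single hit curve cannot by itself favour such an SNM over the IRM;

ii) under the assumptions of Theorem 2, no other profile has this property for all audience sizes;

iii) all non-increasing profiles can be imitated within a factor $e/(e-1)$.

For CM profiles, the twin also bounds what any online policy can achieve. We have not settled the converse for infinite-variance volumes, or for non-monotone profiles with general unbounded volumes.

## Appendix A: Proof of Proposition 1

We first record two estimates. If $h$ is concave and non-decreasing, with $h(0)=0$ and $h\le1$, then
$$|h(x)-h(C)|\le\min\{1,|x-C|/C\}. \tag{6}$$

Next, consider an IRM with $q_0>0$, and mark its quantities with a star. We claim that
$$|p^*_{\rm hit}(C)-h^*(C)|\le\sqrt{8/C}. \tag{7}$$
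Let $\theta_n$ be the $n$th smallest age, and let $\theta^{(i)}$ be the $C$th smallest among the contents other than $i$. The miss probability is $q_0+\sum_iq_i\mathbb E[e^{-\Lambda q_i\theta^{(i)}}]$, and $\theta_C\le\theta^{(i)}\le\theta_{C+1}$. With $X_n=W^*(\theta_n)$, it follows that
$$\mathbb E[h^*(X_C)]\le p^*_{\rm hit}(C)\le\mathbb E[h^*(X_{C+1})].$$

Let $Y_x$ count the ages not exceeding $(W^*)^{-1}(x)$. It is a sum of independent Bernoulli and Poisson variables, with mean $x$ and variance at most $x$. For $n\in\{C,C+1\}$ and $0<u<C$, Chebyshev's inequality gives
$$\Pr\{|X_n-C|>u\}\le\Pr\{Y_{C+u}\le C\}+\Pr\{Y_{C-u}\ge C\}\le\frac{2C}{u^2}.$$
Since $h^*$ is concave, (6) bounds the error by $C^{-1}\int_0^C\min(1,2C/u^2)\,du\le\sqrt{8/C}$. This proves (7).

**1 ⇔ 2.** If $M$ is CM, Bernstein's theorem gives (2) with $w(\{0\})=M(\infty)>0$, and Lemma 1 gives statement 2.

Conversely, the numbers $\mathbb E[h(\Gamma_C)]$, $C\ge1$, are up to sign the Taylor coefficients at $1$ of the Laplace transform of $h$. They therefore determine $h$. Choose the time unit of the Poisson IRM so that both models have the same $\Lambda$. By (3) they then have the same $M$. This proves statement 1 and the uniqueness.

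**1 ⇒ 3.** Use the IRM (4), and put $r_i=\Lambda q_i$. Each $r_i$ lies between the extreme values of $\rho$ on $(i-1,i)$, and these ranges have disjoint interiors. So
$$\Big|\sum_{i\ge1}\varphi(r_i)-\int_0^\infty\varphi(\rho(x))\,dx\Big|$$
is at most the total variation of $\varphi$. Taking $\varphi(r)=1-e^{-rT}$ and $\varphi(r)=re^{-rT}$ gives
$$|W^*(T)-W(T)|\le1,\qquad|M^*(T)-M(T)|\le1/T.$$

Choose $T=W^{-1}(C)$, so that $\Lambda T\ge C$. Then $|h^*(W^*(T))-h(C)|\le1/C$, and (6) yields $|h^*(C)-h(C)|\le2/C$. Lemma 1 and (6) also give
$$|p_{\rm hit}(C)-h(C)|\le\mathbb E|\Gamma_C-C|/C\le1/\sqrt C.$$
Together with (7), the total error is at most $(2+1+\sqrt8)/\sqrt C<6/\sqrt C$.

**3 ⇒ 4** is immediate.

**4 ⇒ 1.** Adding one-timers at a vanishing rate changes the hit probability at each fixed $C$ by a vanishing amount. We may therefore assume $q_0>0$ in the $n$th IRM, at a cost of at most $1/n$ for all $C\le\gamma_n^2$. Give that IRM the request rate $\gamma_n\mathbb E[V]$.

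Let $M_1$ and $h_1$ belong to the SNM with $\gamma=1$. At rate $\gamma_n$ and size $C=\lceil\gamma_nx\rceil$, the SNM has hit probability $\mathbb E[h_1(\Gamma_C/\gamma_n)]$, which tends to $h_1(x)$. By (6) and (7), $h_n^*(\gamma_nx)\to h_1(x)$.

These functions are monotone and the limit is continuous, so the convergence is locally uniform. Since $h_1<1$, formula (3) gives $M_n^*/\gamma_n\to M_1$ pointwise. Hence $M_1$ is CM. ∎

## Appendix B: Proof of Theorem 2

Write $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$ and $\Omega=\mathbb C\setminus(-\infty,0]$. If $f(t)=\int e^{-rt}\sigma(dr)$ is CM and bounded, then $\hat f(s)=\int\sigma(dr)/(s+r)$ extends holomorphically to $\Omega$, with
$$|\hat f(s)|\le\frac{f(0+)}{\operatorname{dist}(s,(-\infty,0])}. \tag{8}$$

In cases (a) and (b) we show that $\hat\lambda$ also extends to $\Omega$. We then recover $\lambda$ from its autocorrelation. This last step is a Wiener–Hopf argument, related to the factorization results of Rogers [14].

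### A. Tools from complex analysis

We use the following classical results [15], [16].

- **Krein.** An entire function that is a quotient of bounded holomorphic functions in each of two complementary half-planes has exponential type.
- **Paley–Wiener.** If the Fourier transform of $g\in L^2(\mathbb R)$ extends to an entire function of exponential type, then $g$ has compact support.
- **Titchmarsh.** If two nonzero integrable functions have supports bounded above, the right endpoint of the support of their convolution is the sum of their right endpoints.
- **Beurling–Lax.** If $f\in L^2(0,\infty)$ and $\hat f$ is outer, then the right translates of $f$ span a dense subspace of $L^2(0,\infty)$. Holomorphic functions with positive real part are outer, and so are products of outer functions.

We also need a special case of the theorem on separately holomorphic functions [17]. We include the short proof, whose method is due to Bernstein.

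**Lemma 2.** *Let $D\subset\mathbb C$ be a domain, $U\subset D$ an open disc, and $I$ a compact real interval of positive length. Let $\Psi(z,s)$ be holomorphic on $\mathbb C\times U$. Suppose that the functions $\Psi(z,\cdot)$, $z\in I$, extend holomorphically to $D$ and form a locally bounded family there. Then $\Psi$ extends holomorphically to $\mathbb C\times D$.*

*Proof.* We may take $I=[-1,1]$. By Vitali's theorem, the extension is continuous on $I\times D$. Its Chebyshev coefficients
$$A_n(s)=\frac2\pi\int_0^\pi\Psi(\cos\theta,s)\cos n\theta\,d\theta$$
are holomorphic on $D$ and locally bounded, uniformly in $n$.

Fix a closed disc $U'\subset U$. Since $\Psi$ is entire in $z$ for $s\in U$, we have $\sup_{U'}|A_n|^{1/n}\to0$. For every compact $K\subset D$, the two-constants theorem gives $\kappa\in(0,1)$ and a compact $K'\subset D$ such that
$$\sup_K|A_n|\le\big(\sup_{U'}|A_n|\big)^{\kappa}\big(\sup_{K'}|A_n|\big)^{1-\kappa}\quad\text{for all }n.$$
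Hence $\sup_K|A_n|^{1/n}\to0$. The $n$th Chebyshev polynomial is bounded by $(2|z|+1)^n$, so the Chebyshev series converges locally uniformly on $\mathbb C\times D$. ∎

### B. Consequences of having twins

For $v\in\mathbb C$ and $T\ge0$, define
$$f_v=\lambda e^{vF},\qquad G_v(T)=\int_0^\infty f_v(t)\,f_{-v}(t+T)\,dt.$$
Each $G_v$ is continuous. The function $G_0$ is the autocorrelation of $\lambda$, so it is integrable and bounded by $1/L$. Moreover $|G_v|\le e^{|v|}G_0$, and $0\le G_v\le G_0$ for $v\ge0$. Thus $\hat f_v(s)$ and $\hat G_v(s)$ are jointly continuous for $v\in\mathbb C$ and $\operatorname{Re}s\ge0$, and jointly holomorphic for $\operatorname{Re}s>0$.

For volumes $pV$, formula (1) and Tonelli's theorem give
$$M(0)-M(T)=\gamma p^2\int_0^TH_p(u)\,du,\qquad H_p=\mathbb E[V^2G_{pV}].$$
By hypothesis, $H_p$ is CM for $0<p\le1$. It is bounded by $\mathbb E[V^2]/L$, so by (8) the transforms $\hat H_p$ form a locally bounded holomorphic family on $\Omega$. Letting $p\to0$ shows that $G_0$ is CM.

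In case (c), nothing more is needed before part E. In parts C and D we assume (a) or (b).

### C. Removing the volume distribution

We claim that, for $v>0$, the transform $\hat G_v$ extends holomorphically to $\Omega$, jointly continuously in $(v,s)$.

*Case (a).* Expand $\hat G_v(s)=\sum_nb_n(s)v^n$ for $\operatorname{Re}s>0$. Since $V$ is bounded,
$$\hat H_p(s)=\sum_n\mathbb E[V^{n+2}]\,b_n(s)\,p^n$$
is entire in $p$. Lemma 2, with $I=[1/2,1]$, extends it to $\mathbb C\times\Omega$. So each $b_n$ extends to $\Omega$, and Cauchy's estimates give $(\mathbb E[V^{n+2}]\,|b_n|)^{1/n}\to0$ locally uniformly. Since $\mathbb E[V^{n+2}]\ge\mathbb E[V]^{n+2}$, the series $\sum_nb_n(s)v^n$ converges locally uniformly on $\mathbb C\times\Omega$.

*Case (b).* Let $V$ have density $\beta v_0^\beta v^{-1-\beta}$ on $[v_0,\infty)$, with $\beta>2$. For $\operatorname{Re}s>0$,
$$\hat H_p(s)=\beta v_0^\beta p^{\beta-2}\int_{pv_0}^\infty u^{1-\beta}\hat G_u(s)\,du.$$
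Consequently, for real $z\le0$,
$$\Psi(z,s):=\int_z^0e^{(2-\beta)\xi}\,\hat G_{v_0e^\xi}(s)\,d\xi=\frac{e^{(2-\beta)z}\hat H_{e^z}(s)-\hat H_1(s)}{\beta v_0^2}.$$
The integral is entire in $z$, and the right side extends to $s\in\Omega$. Lemma 2, with $I=[-1,0]$, extends $\Psi$ to $\mathbb C\times\Omega$. Differentiating in $z$ proves the claim.

### D. Continuation of the profile's transform

Extend all functions of $t$ by zero to $t<0$. The correlation $\int f_v(t)f_{-v}(t+T)\,dt$ equals $G_v(T)$ for $T\ge0$ and $G_{-v}(-T)$ for $T<0$. Taking Fourier transforms gives
$$\hat f_v(-s)\,\hat f_{-v}(s)=\hat G_v(s)+\hat G_{-v}(-s),\qquad\operatorname{Re}s=0. \tag{9}$$

For $v\ge0$, let
$$Z_v=\{s:\operatorname{Re}s\le0,\ \hat f_v(-s)=0\}.$$
This set is closed, and it lies in $\Omega$ because $\hat f_v>0$ on $[0,\infty)$. It is countable off the imaginary axis. On the axis it has measure zero, by boundary uniqueness for bounded holomorphic functions. Thus $Z_v$ has zero length, and removing it from a planar domain leaves a connected set.

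For $v\ge0$, the transform $\hat G_v$ extends to $\Omega$. This follows from part C if $v>0$, and from (8) if $v=0$. By (9) and Morera's theorem, the formula
$$\hat f_{-v}(s)=\frac{\hat G_v(s)+\hat G_{-v}(-s)}{\hat f_v(-s)},\qquad\operatorname{Re}s\le0, \tag{10}$$
continues $\hat f_{-v}$ holomorphically to $\Omega\setminus Z_v$. In particular, $\hat\lambda=\hat f_0$ continues to $\Omega\setminus Z_0$.

We now remove the exceptional set. Fix $s_0\in Z_0$, and let $Q$ be the quantile function of $F$. The entire function
$$v\mapsto\hat f_v(-s_0)=\int_0^1e^{vu}\,e^{s_0Q(u)}\,du$$
is the transform of a bounded function that never vanishes, so it is not identically zero. Choose $v_*>0$ with $s_0\notin Z_{v_*}$.

Choose a domain $D$, relatively compact in $\Omega\setminus Z_{v_*}$, that contains $s_0$ and a disc $U$ of the right half-plane. Let $I\subset(0,\infty)$ be a small compact interval around $v_*$. By continuity, for $v\in I$ and $s\in\overline D$ with $\operatorname{Re}s\le0$, the numerator in (10) is bounded and the denominator is bounded away from zero. For $\operatorname{Re}s\ge0$ we have $|\hat f_{-v}(s)|\le1$.

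Lemma 2 therefore extends $(v,s)\mapsto\hat f_{-v}(s)$ from $\mathbb C\times U$ to $\mathbb C\times D$. At $v=0$ this gives a holomorphic function on $D$. It agrees with the continuation of $\hat\lambda$ on $U$, and hence on the connected set $D\setminus Z_0$. These local extensions are compatible, because $\Omega\setminus Z_0$ is dense in $\Omega$. Since $s_0$ was arbitrary, $\hat\lambda$ extends holomorphically to all of $\Omega$.

### E. Recovering the profile

Write $G_0(T)=\int e^{-rT}\sigma(dr)$, and define
$$c(t)=\int\frac{e^{-rt}}{\hat\lambda(r)}\,\sigma(dr).$$
For every $\varepsilon>0$ we have $\hat\lambda(r)\ge F(\varepsilon)e^{-r\varepsilon}$. Hence $c(t)\le G_0(t-\varepsilon)/F(\varepsilon)$ for $t\ge\varepsilon$. So $c$ is CM on $(0,\infty)$, and it is bounded and integrable on $[\varepsilon,\infty)$. By Tonelli's theorem,
$$\int_0^\infty\lambda(t)\,c(t+T)\,dt=G_0(T),\qquad T>0.$$

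Fix $\varepsilon>0$. Let $g(t)=\lambda(t+\varepsilon)-c(t+\varepsilon)$ for $t>0$, and $g(t)=0$ otherwise. Then $g\in L^1\cap L^2$, and
$$J(T):=\int_0^\infty\lambda(t)\,g(t+T)\,dt=0\qquad\text{for all }T\ge0. \tag{11}$$
It remains to prove that $g=0$.

*Cases (a) and (b).* On the imaginary axis, (11) gives
$$\hat g(s)\,\hat\lambda(-s)=\int_{-\infty}^0e^{-sT}J(T)\,dT.$$
Since $J$ is integrable, the right side is bounded and holomorphic in the left half-plane, and continuous up to the axis. Dividing by $\hat\lambda(-s)$ continues $\hat g$ to $\mathbb C\setminus Z_0$.

On the other hand,
$$\hat g(s)=e^{\varepsilon s}\Big(\hat\lambda(s)-\int_0^\varepsilon e^{-st}\lambda(t)\,dt\Big)-\widehat{c(\cdot+\varepsilon)}(s),$$
so $\hat g$ continues to $\Omega$ by part D and (8). The two continuations agree on the connected set $\Omega\setminus Z_0$. Their domains cover $\mathbb C$, because $Z_0\subset\Omega$. Thus $\hat g$ is entire.

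This function is bounded in the right half-plane and is a quotient of bounded holomorphic functions in the left one. By the theorems of Krein and Paley–Wiener, $g$ has compact support. If $g\ne0$, its support has a right endpoint $b>0$. The support of $t\mapsto\lambda(-t)$ has right endpoint $0$, and $J$ is the convolution of these two functions. By Titchmarsh's theorem, the support of $J$ reaches $b$, contradicting (11).

*Case (c).* Write $\lambda(t)=\mu((t,\infty))$ almost everywhere, for a positive measure $\mu$. Then
$$s\hat\lambda(s)=\int(1-e^{-sa})\,\mu(da)$$
has positive real part for $\operatorname{Re}s>0$. So does $1/s$, and hence $\hat\lambda$ is outer. By (11), $g$ is orthogonal to every right translate of $\lambda$. The Beurling–Lax theorem gives $g=0$.

In all cases $\lambda=c$ almost everywhere on $(\varepsilon,\infty)$. Letting $\varepsilon\to0$ completes the proof. ∎
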